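# Dictatorship or Dense Kinks: Generic Pareto Problems with Epstein–Uzawa Utilities and Lotteries over Finitely Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The envelope selection condition of Marimon and Werner (2021) is needed where the planner's value function is not differentiable in the Pareto weights. We ask where those points lie when agents have Epstein–Uzawa recursive utilities and the planner uses lotteries over finitely many alternatives, with no shocks or enforcement constraints. We show that the derivative of the value function changes only by jumps. If each agent's positive flow utilities are distinct, then for almost every profile of patience the value function is differentiable near a positive weight vector exactly when the optimal program is unique and ends in the permanent dictatorship of one agent. Non-differentiability is therefore dense unless some agent is the most patient of all at her favourite alternative. If all of each agent's flow utilities are distinct, then, again for almost every profile, a problem with $m$ agents has ties at no more than $m-1$ dates, and deterministic programs reach only a zero-dimensional part of the Pareto frontier.

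**Keywords:** Recursive preferences, Planner's problems, Lotteries, Envelope selection, Value function differentiability.

**JEL Classification:** C61, D15, D61.

## 1 Introduction

Recursive preferences and lotteries are two standard ingredients of dynamic planner's problems. With constant and unequal discount factors, the most patient agent eventually has all the Pareto weight (see Becker (1980) for the market counterpart). Recursive preferences let patience respond to outcomes, and Lucas and Stokey (1984) used them to obtain a long run in which several agents matter. Lotteries make the set of feasible utilities convex when choices are discrete, so that efficient allocations can be found by maximizing weighted sums of utilities.

Lotteries also create flat portions of the Pareto frontier, and hence kinks of the value function. Marimon and Werner (2021), henceforth (MW21), show that at a kink the Pareto weights are not a sufficient co-state. The planner must also carry a subgradient and obey an *envelope selection condition*. Their Example 3 has recursive preferences without lotteries, and their Example 4 has lotteries with time-separable preferences. In both, the kink is at equal weights. This suggests that selection is a matter of a few special weights, which could be located in advance.

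This paper asks where the kinks are when the two ingredients are present together. We consider $m$ agents, finitely many alternatives, and Epstein–Uzawa utilities, whose discount factors depend on the current alternative. There are no shocks or enforcement constraints. We obtain three results.

First, the derivative of the value function takes values in a set of dimension zero, and changes only by jumps. Countably many weight vectors support the whole Pareto frontier, apart from a set of dimension at most $m-2$.

Second, and this is the main result, we characterize the weights near which the value function is differentiable. Suppose that each agent's positive flow utilities are distinct. Then, for almost every profile of patience, differentiability near a positive weight vector holds exactly when the optimal program is unique and ends in a dictatorship. Kinks are dense if and only if no agent is the most patient of all at her own favourite alternative. Thus, in these economies, ruling out permanent dictatorship rules out differentiability on every open set of weights.

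Third, suppose that all of each agent's flow utilities are distinct. For almost every profile of patience, the envelope selection condition then governs a choice at no more than $m-1$ dates. The lotteries used at those dates cannot be replaced by taking turns: deterministic programs reach only a zero-dimensional part of the frontier, however patient the agents are. Footnote 22 of (MW21) notes that such programs may miss some points of the frontier. With a common constant discount factor close to one they miss none (Sorin (1986), Fudenberg and Maskin (1991)).

We also solve a class of problems with two agents and two technologies in closed form. It shows that the exceptional null sets cannot be removed, and that dense kinks can arise with divisible goods.

Flat frontiers in the recursive contracts of Marcet and Marimon (2019) are studied by Cole and Kubler (2012), Bloise and Siconolfi (2022), and Shen, Kübler and Zhou (2026), as well as by (MW21). Their concern is to recover values and policies when flats are present. For constant unequal discount factors, Feinberg and Shwartz (1995) and Lehrer and Pauzner (1999) describe efficient programs, which are eventually stationary and need little randomization. The work closest to ours is Kochov and Song (2020, 2023). They study repeated games with recursive utilities, including the ones used here, and show that efficient play in a symmetric game can involve taking turns. To our knowledge, the characterization of differentiability and the dimension results given here are new.

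The set of feasible utilities is the convex hull of a self-affine set. Tetenov and Davydkin (2002) prove, under a separation condition, that the extreme points of a planar self-similar set have Hausdorff dimension zero. Theorem 1(i) is an analogue for positive diagonal maps, in any dimension and without separation. Calegari and Walker (2018) and Protasov and Zaitseva (2020) describe hulls with infinitely many faces for maps with a common linear part. Our counting argument is in the spirit of bounds for parametric shortest paths (Gusfield (1980)) and piecewise isometries (Buzzi (2001)). Estimating the set of parameters at which a power series is small is an idea familiar from Solomyak (1995).

Section 2 sets out the problem and gives the first result. Section 3 treats the location of the kinks (subsection 3.1), the envelope selection condition (subsection 3.2), and two technologies (subsection 3.3). The theorems are proved in the appendix.

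## 2 The Pareto problem with lotteries

There are $m\ge2$ agents and a set $A$ of $n\ge 2$ alternatives. One alternative is chosen at each date $t\ge0$. Agent $i$ has the aggregator

$$F_i(a,v)=u_i(a)+\beta_i(a)v,\qquad \beta_i(a)=\rho_i\,b_i(a),\tag{1}$$

and evaluates lotteries by expected utility, as in Epstein (1983). The functions $u_i$ and $b_i$ are fixed throughout. The vector $\rho\in(0,1)^m$ is the *profile of patience*, and "almost every" refers to Lebesgue measure on such profiles. We use the following conditions, for every $i$:

**E1.** $0<b_i(a)<1$ and $u_i(a)\ge0$ for every $a$, and $u_i(a)>0$ for some $a$.

**E2.** If $a\ne a'$ and $u_i(a)=u_i(a')$, then $u_i(a)=0$.

**E3.** If $a\neq a'$, then $u_i(a)\ne u_i(a')$.

Condition E1 is maintained throughout. Condition E2 is weaker than E3 and accommodates the allocation of a private good.

A *program* is a sequence $s=(s_0,s_1,\dots)$ of alternatives, and a *word* is a finite sequence. We write $s^t=(s_0,\dots,s_{t-1})$, and denote the coordinatewise product of vectors by $\circ$. For a word $w$ of length $|w|$, let $\beta(w)$ be the coordinatewise product of the vectors $\beta(w_t)$, and let

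$$u(w)=\sum_{t<|w|}\beta(w^t)\circ u(w_t).$$

The vector of lifetime utilities $U(s)=\lim_t u(s^t)$ satisfies

$$U(ws)=u(w)+\beta(w)\circ U(s),\qquad \|U(s)-u(s^t)\|_\infty\le \bar U\,\bar b^{\,t},\tag{2}$$

where $\bar b=\max_{i,a}b_i(a)$ and $\bar U=\max_{i,a}u_i(a)/(1-\bar b)$.

With lotteries, the set of feasible utilities is the compact convex set $K=\operatorname{co}\{U(s):s\in A^{\mathbb N}\}$. The planner's value function and its subdifferential are, for $\mu\in\mathbb R^m$,

$$W(\mu)=\max_s\ \mu\cdot U(s),\qquad \partial W(\mu)=\operatorname{co}\{U(s): s\text{ is optimal at }\mu\}.\tag{3}$$

A *kink* is a point at which $W$ is not differentiable. The (weak) *Pareto frontier* is $P=\bigcup_{\mu\in\Delta}\partial W(\mu)$, where $\Delta$ is the unit simplex, with vertices $e_1,\dots,e_m$.

By (2), the value function satisfies the Bellman equation

$$W(\mu)=\max_{a\in A}\big[\mu\cdot u(a)+W(\mu\circ\beta(a))\big].\tag{4}$$

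Let $A^*(\mu)$ be the set of maximizers in (4). It is unchanged by positive scaling of $\mu$, and it has a closed graph as a correspondence of $(\rho,\mu)$, since $W$ is jointly continuous. Iterating (4) shows that $s$ is optimal at $\mu$ if and only if $s_t\in A^*(\mu\circ\beta(s^t))$ for every $t$.

In this setting the envelope selection condition of (MW21) takes the following form. Given $\phi\in\partial W(\mu)$, the planner chooses a lottery $\pi$ on $A^*(\mu)$ and subgradients $\phi'(a)\in\partial W(\mu\circ\beta(a))$ such that

$$\phi=\sum_a\pi(a)\big[u(a)+\beta(a)\circ\phi'(a)\big].\tag{5}$$

A bounded set has *box dimension zero* if the number $N(\varepsilon)$ of balls of radius $\varepsilon$ needed to cover it satisfies $\log N(\varepsilon)/\log(1/\varepsilon)\to0$ as $\varepsilon\to0$.

**Theorem 1.** *Suppose that E1 holds. For every $\rho$:*

*(i) The closure $X$ of the set of extreme points of $K$ has box dimension zero.*

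*(ii) Along every line, each increment of the right derivative of $W$ is the sum of the intervening jumps. Further, $W$ is linear on every connected open set on which it is differentiable.*

*(iii) The set $\Delta_0=\{\mu\in\Delta:\dim\partial W(\mu)=m-1\}$ is at most countable, and $P\setminus\bigcup_{\mu\in\Delta_0}\partial W(\mu)$ has Hausdorff dimension at most $m-2$.*

Proof: see Appendix A.

The reason is that discount factors commute. Reordering a block of alternatives leaves all later weights unchanged, so every block of an optimal program must be optimally ordered. This leaves too few candidates to generate a curved frontier. Since $W$ is convex, its kinks form a null set of weights. Part (iii) says that they nevertheless support almost all of the frontier, in the sense of $(m-1)$-dimensional measure.

## 3 Kinks and the envelope selection condition

Theorem 1 leaves open whether the kinks are few or are spread over all weights. We settle this first, and then turn to the consequences for condition (5).

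### 3.1 Differentiability and dictatorship

The *favourite* alternatives of agent $i$ are the elements of $A^*(e_i)$. By (4), they are the maximizers of $u_i(a)/(1-\beta_i(a))$. We call $i$ a *potential dictator* if she has a unique favourite $a_i$ and

$$\beta_i(a_i)>\beta_j(a_i)\quad\text{for every }j\ne i.\tag{6}$$

A program *ends in dictatorship* if, for some potential dictator $i$, it chooses $a_i$ at all sufficiently late dates. Starting from positive weights, her share of the total weight then converges to one.

**Theorem 2.** *Suppose that E1–E2 hold. For almost every $\rho$, the following are equivalent for every $\mu\in\mathbb R^m_{++}$:*

*(a) $W$ is differentiable on a neighbourhood of $\mu$.*

*(b) There is a unique optimal program at $\mu$, and it ends in dictatorship.*

*For these $\rho$, the kinks of $W$ are dense in $\mathbb R^m_{++}$ if and only if there is no potential dictator.*

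Proof: see Appendix C.

The substance of the theorem is that (a) implies (b). Under (a), one program is optimal on an open set of weights, so its choices withstand a fixed percentage change in the weights at every date. A change of order $1/t$ in one agent's patience, however, can multiply her date-$t$ weight by any given factor. We show that, at almost every profile, late choices must withstand these large changes as well. They must then be the favourite of every agent whose weight is not negligible. With three or more agents, this also excludes programs in which control passes forever from one agent to another.

**Example 1.** *(An indivisible good)*

One unit of a good is given to one agent at each date, so that $A=\{1,\dots,m\}$. Let $u_i(i)=1$ and $b_i(i)=g$. For $a\ne i$, let $u_i(a)=0$ and $b_i(a)=d$. Assume $0<g<d<1$, so that consumption makes agents less patient. Conditions E1–E2 hold. Agent $i$ is a potential dictator exactly when $\rho_i g>\rho_jd$ for all $j\neq i$. Hence, for almost every profile in which the highest $\rho_i$ is less than $d/g$ times the second highest, $W$ has a kink in every nonempty open set of positive weights.

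### 3.2 Envelope selection and deterministic programs

We call $t$ a *tie date* at $\mu$ if two programs that are optimal at $\mu$ differ for the first time at $t$. At any other date, the Bellman equation has a unique maximizer after every optimal history, and (5) only carries the subgradient forward. At a tie date, (5) restricts the planner's lottery.

**Theorem 3.** *Suppose that E1 and E3 hold. For almost every $\rho$:*

*(i) At every $\mu\in\Delta$, the number of tie dates is at most $\dim\partial W(\mu)\le m-1$. In particular, there are at most $n^{m-1}$ optimal programs, and $W$ is differentiable at $\mu$ if and only if there is only one.*

*(ii) The set $P\cap\{U(s):s\in A^{\mathbb N}\}$ of efficient utilities attained without lotteries has box dimension zero.*

*(iii) If there is no potential dictator, then for every $T$ the kinks with no tie date before $T$ are dense in $\mathbb R^m_{++}$.*

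Proof: see Appendix C.

The frontier $P$ is connected, being the image of $\Delta$ under an upper hemi-continuous correspondence with convex values. Unless it is a single point, it has dimension at least one, and (ii) says that deterministic programs reach a negligible part of it. By (i), every optimal path leaves the kinks for good after finitely many dates. By (iii), in the absence of a potential dictator there is no bound, even locally, on how long the subgradient must be carried before it first affects an action.

### 3.3 Two agents and two technologies

Let $m=2$ and $A=\{1,2\}$. In this subsection only, alternative $a$ is a technology under which the planner may choose any vector of flow utilities from a compact set $Y_a\subset\mathbb R^2_+$, as in Example 4 of (MW21). Discount factors depend only on the technology. Let $V_a(\mu)=\max_{y\in Y_a}\mu\cdot y$. Then

$$W(\mu)=\max_sJ_s(\mu),\qquad J_s(\mu)=\sum_{t\ge0}V_{s_t}(\mu\circ\beta(s^t)).$$

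Let $\mu^{jk}$ be the weights after $j$ uses of technology 1 and $k$ uses of technology 2. Define

$$G_1(\mu)=V_1(\mu)-V_1(\mu\circ\beta(2)),\qquad G_2(\mu)=V_2(\mu)-V_2(\mu\circ\beta(1)).$$

We assume:

**T1.** $\alpha_1=\log[\beta_2(1)/\beta_1(1)]$ and $\alpha_2=\log[\beta_1(2)/\beta_2(2)]$ are positive.

**T2.** On $\mathbb R^2_{++}$, the functions $V_a$ are continuously differentiable. For some $\theta>0$, the function $G_1-G_2$ has the sign of $\mu_1-\theta\mu_2$ there, and has a positive derivative in $\mu_1$ where it vanishes.

**Proposition 1.** *Under T1–T2, for every $\mu\in\mathbb R^2_{++}$,*

$$W(\mu)=\sum_{j,k\ge0}\max\{G_1(\mu^{jk}),\,G_2(\mu^{jk})\},\tag{7}$$

*and $\mu$ is a kink if and only if*

$$\log(\mu_1/\mu_2)=\log\theta+j\alpha_1-k\alpha_2\quad\text{for some integers }j,k\ge0.\tag{8}$$

*If $\alpha_1/\alpha_2$ is rational, these ratios are isolated. If it is irrational, they are dense, and at each of them there are exactly two optimal sequences of technologies. The two differ by an interchange at dates $j+k$ and $j+k+1$.*

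Proof: Say that $s$ assigns the pair $(j,k)$ to 1 if the $(j+1)$-th use of technology 1 occurs, and does so before any $(k+1)$-th use of technology 2. Otherwise it assigns the pair to 2. If the $(j+1)$-th use of technology 1 follows exactly $k_j$ uses of technology 2, it yields $V_1(\mu^{jk_j})=\sum_{k\ge k_j}G_1(\mu^{jk})$. The same reasoning applies to technology 2. Therefore

$$J_s(\mu)=\sum_{(j,k)\text{ assigned to }1}G_1(\mu^{jk})+\sum_{(j,k)\text{ assigned to }2}G_2(\mu^{jk}).\tag{9}$$

The gradients of the $V_a$ are bounded, so the series converge absolutely and can be differentiated term by term.

Let $r_{jk}=\mu^{jk}_1/\mu^{jk}_2$. By T1, it is decreasing in $j$ and increasing in $k$. Consider the rule that, after $j$ and $k$ uses, chooses 1 if $r_{jk}>\theta$ and 2 if $r_{jk}<\theta$. Let $s$ follow the rule and break ties in favour of 1. If $s$ assigns $(j,k)$ to 2, it chose 2 at some $(j',k)$ with $j'\le j$, so $r_{jk}\le r_{j'k}<\theta$. Similarly, if it assigns $(j,k)$ to 1, then $r_{jk}\ge\theta$. By T2, $s$ picks a maximal term for every pair in (9), which proves (7). Symmetrically, the sequence $s'$ that breaks ties in favour of 2 assigns to 1 exactly the pairs with $r_{jk}>\theta$, and is also optimal.

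Every optimal sequence follows the rule, because its choice at $(j,k)$ determines the assignment of $(j,k)$. If (8) fails, the optimal sequence is thus unique. So is the optimal utility vector, and $W$ is differentiable at $\mu$. If (8) holds, then $J_s-J_{s'}$ is the sum of the terms $G_1-G_2$ over the pairs with $r_{jk}=\theta$. Its derivative in $\mu_1$ is positive, so $\mu$ is a kink.

The claims on isolation and density follow from (8) and Kronecker's theorem. In the irrational case, (8) holds for only one pair $(j,k)$. The rule reaches that pair, since $s\ne s'$. After either choice there, it prescribes the other technology and arrives at $(j+1,k+1)$. $\square$

**Example 1.** *(continued)*

Let $m=2$ and $g/d<\rho_1/\rho_2<d/g$. Then $V_i(\mu)=\mu_i$ and $G_i(\mu)=(1-\rho_id)\mu_i$. Conditions T1–T2 hold, and

$$W(\mu)=\sum_{j,k\ge0}\max\Big\{\mu_1(1-\rho_1d)\rho_1^{j+k}g^jd^k,\ \ \mu_2(1-\rho_2d)\rho_2^{j+k}d^jg^k\Big\}.$$

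In the time-separable limit $g=d$, $\rho_1=\rho_2$, all terms have their kink at equal weights. Recursive preferences pull these kinks apart.

If $g<d$ and $\rho_1=\rho_2$, then $\alpha_1=\alpha_2$. The kinks are isolated, although there is no potential dictator. At equal weights, every sequence made of the blocks $12$ and $21$ is optimal, so every even date is a tie date. The choice of the $k$-th block moves utilities along a fixed direction, in proportion to $(\rho_1^2gd)^k$. When $\rho_1^2gd\ge1/2$, these programs fill a segment of the frontier. Thus "almost every" cannot be replaced by "every" in Theorem 2 or Theorem 3.

**Example 2.** *(A divisible good)*

One unit of a good is divided at each date. Flow utilities are $(2\sqrt{c_1},\sqrt{c_2})$ under technology 1 and $(\sqrt{c_1},2\sqrt{c_2})$ under technology 2. Then $V_1(\mu)=(4\mu_1^2+\mu_2^2)^{1/2}$ and $V_2(\mu)=(\mu_1^2+4\mu_2^2)^{1/2}$. If all four discount factors equal $\beta$, then $W=\max\{V_1,V_2\}/(1-\beta)$ has a single kink in $\Delta$. Moreover, $G_1-G_2=(1-\beta)(V_1-V_2)$ has a single zero on $\Delta$, which it crosses with positive slope.

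This property survives small $C^1$ perturbations. By homogeneity, T2 therefore holds for all discount factors sufficiently close to $\beta$. Whenever these also satisfy T1 with $\alpha_1/\alpha_2$ irrational, the kinks are dense. In sum, an arbitrarily small departure from time separability can turn one kink into a dense set of kinks, even though each technology has a smooth and strictly concave frontier.

## 4 Conclusions

We have asked where the envelope selection condition is needed when Epstein–Uzawa utilities are combined with lotteries over finitely many alternatives. Under E1–E2, and for almost every profile of patience, it can be dispensed with on an open set of weights only if the economy is headed for a permanent dictatorship. Whether any such set exists can be read from the finitely many inequalities (6). Under E3, the condition generically governs only a few lotteries, but they cannot be replaced by taking turns.

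The proofs use the fact that the aggregator is affine in continuation utility, so that the weights evolve by commuting linear maps. They do not cover aggregators that are strictly concave in continuation utility, exogenous shocks, or enforcement constraints.

## Appendix

### A Proofs in Section 2

We use the following bound (Warren (1968), Pollack and Roy (1993)). There is an absolute constant $c_0$ such that $N\ge1$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(c_0DN)^k$ distinct sign vectors in $\{-,0,+\}^N$.

**Lemma 1.** *There is a constant $C$ and, for each integer $L\ge2$, a family $\mathcal C_L$ of at most $L^{CL}$ nonempty sets of words of length $L^2$, with the following property. For every $\rho\in(0,1)^m$ and $\mu\in\mathbb R^m$, the set $\{s^{L^2}:s\text{ is optimal at }\mu\}$ is a union of members of $\mathcal C_L$.*

Proof: Cut a word of length $L^2$ into $L$ blocks of length $L$, numbered $0,\dots,L-1$. The *composition* of a block is the number of times it contains each alternative. The *skeleton* of the word is the list of the compositions of its blocks. There are at most $(L+1)^{nL}$ skeletons.

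Fix a skeleton. All programs whose first $L^2$ terms have this skeleton share the vectors $B_k=\beta(s^{kL})$, for $0\le k\le L$. The $i$-th coordinate of $B_k$ is a constant times $\rho_i^{kL}$. If such a program has blocks $w_{(0)},\dots,w_{(L-1)}$ followed by a tail $\sigma$, its welfare is

$$\sum_{k<L}(\mu\circ B_k)\cdot u(w_{(k)})+(\mu\circ B_L)\cdot U(\sigma).\tag{10}$$

Let $M_k$ be the set of words that maximize $(\mu\circ B_k)\cdot u(w)$ among those with the composition of block $k$. The sets $M_0,\dots,M_{L-1}$ are determined by the signs of

$$(\mu\circ B_k)\cdot(u(w)-u(w')),\qquad k<L,\quad w,w'\in A^L.$$

These are $Ln^{2L}$ polynomials of degree at most $L^2$ in the $2m$ variables $(\mu,\rho)$.

Let $\mathcal C_L$ consist of the sets of concatenations $M_0M_1\cdots M_{L-1}$, taken over all skeletons and all $(\mu,\rho)$. Then, for a constant $C$ depending only on $m$ and $n$,

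$$|\mathcal C_L|\le (L+1)^{nL}(c_0L^3n^{2L})^{2m}\le L^{CL}.$$

Suppose that $s$ is optimal at $\mu$, and use its skeleton. By (10), its block $k$ belongs to $M_k$. Replacing its blocks by any other elements of the sets $M_k$ leaves welfare unchanged. So $s^{L^2}$ lies in a member of $\mathcal C_L$ all of whose words begin optimal programs. $\square$

Choose one word from each member of $\mathcal C_L$, and call the resulting set $\mathcal T_L$. It does not depend on $\rho$ or $\mu$, it has at most $L^{CL}$ elements, and

$$\text{for every }(\rho,\mu),\text{ some optimal program begins with a word in }\mathcal T_L.\tag{11}$$

**Proof of Theorem 1:** (i) An exposed point of $K$ equals $U(s)$ for every program $s$ that is optimal at the exposing vector $\mu\in\mathbb R^m$. By (2) and (11), the exposed points are covered by $L^{CL}$ closed balls of radius $\bar U\bar b^{L^2}$ in the supremum norm. The same balls cover $X$, because every extreme point is a limit of exposed points (Rockafellar (1970), Theorem 18.6). Taking the least $L$ for which the radius is at most $\varepsilon$ gives $\log N(\varepsilon)=O(L\log L)$, while $\log(1/\varepsilon)$ is of order $L^2$. This proves (i).

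(ii) By (i), the set $h\cdot X\subset\mathbb R$ is compact and null for every $h\in\mathbb R^m$. The right derivative $q(x)$ of $x\mapsto W(\mu+xh)$ is the maximum of $h\cdot\phi$ over the face $\partial W(\mu+xh)$. It is therefore nondecreasing with values in $h\cdot X$. For $x<y$, every number in $(q(x),q(y))$ outside $h\cdot X$ is skipped by a jump of $q$ in $(x,y]$. So those jumps add up to $q(y)-q(x)$.

On a connected open set where $W$ is differentiable, $DW$ is continuous (Rockafellar (1970), Corollary 25.5.1) and takes values in $X$. The range of each coordinate of $DW$ is a null interval, hence a point. Since $W(\mu)=\mu\cdot DW(\mu)$, the function is linear there.

(iii) If $K$ has empty interior, a face of dimension $m-1$ spans its affine hull, so $\Delta_0$ has at most one element. Otherwise, the relative interiors of the faces $\partial W(\mu)$ with $\mu\in\Delta_0$ are disjoint open subsets of the boundary of $K$, and so are at most countable in number.

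By Carathéodory's theorem, every remaining point of $P$ is a convex combination of $m-1$ points of $X$. Let $N(\varepsilon)$ be the covering number of $X$. These combinations are covered by $O(N(\varepsilon)^{m-1}\varepsilon^{-(m-2)})$ balls of radius $O(\varepsilon)$. By (i), they form a set of dimension at most $m-2$. $\square$

### B Generic independence of ties

The next lemma is a standard estimate.

**Lemma 2.** *Let $R>1$ and $0<c\le M$. There are $C',\kappa>0$ such that every polynomial $f$ with $|f(0)|\ge c$ and $|f|\le M$ on the complex disc $|z|\le R$ satisfies*

$$\operatorname{Leb}\{\lambda\in[0,1]:|f(\lambda)|\le\xi\}\le C'\xi^\kappa\quad\text{for all }\xi>0.$$

Proof: Fix $R_1\in(1,R)$. All constants below depend only on $R$, $R_1$, $c$ and $M$. By Jensen's formula, the number $k$ of zeros $z_1,\dots,z_k$ of $f$ in $|z|\le R_1$, counted with multiplicity, is at most a constant $k_0\ge1$. Write $f(z)=f_0(z)\prod_l(z-z_l)$. The maximum principle gives $|f_0|\le M(R-R_1)^{-k}\le M_1$ on $|z|\le R$. Also $|f_0(0)|\ge cR_1^{-k_0}$.

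The function $\log(M_1/|f_0|)$ is nonnegative and harmonic on $|z|<R_1$. Harnack's inequality gives $|f_0|\ge c_1>0$ on $|z|\le1$. Hence $|f(\lambda)|\le\xi<c_1$ implies that $\lambda$ is within $(\xi/c_1)^{1/k_0}$ of some $z_l$. The measure in question is thus at most $2k_0(\xi/c_1)^{1/k_0}$. This bound is trivial for $\xi\ge c_1$. $\square$

A *fork* is a triple $(w,a,a')$, where $w$ is a possibly empty word and $a\ne a'$. It is *active* at $\mu$ if there are programs $s$ and $s'$, both optimal at $\mu$, that begin with $wa$ and $wa'$ respectively. Any such vector $U(s)-U(s')$ is a *difference* of the fork at $\mu$. For a set $S$ of $k$ agents and forks $(w_l,a_l,a_l')$, $l=1,\dots,k$, define

$$\Lambda(\rho)=\det\big[\beta_i(w_l)\,(u_i(a_l)-u_i(a_l'))\big]_{i\in S,\ l\le k}.\tag{12}$$

This is a homogeneous polynomial in $\rho$ of degree $\tau=\sum_l|w_l|$, possibly the zero polynomial.

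**Lemma 3.** *For almost every $\rho$ the following holds. If $k$ forks are active at the same $\mu\in\mathbb R^m$, and $S$ is such that $\Lambda$ is not the zero polynomial, then the forks have differences at $\mu$ whose projections on $\mathbb R^S$ are linearly independent.*

Proof: There are countably many choices of $S$ and of the forks, so fix one with $\Lambda\not\equiv0$. Suppose that, for the profile $\rho$, the forks are active at some $\mu$ and every choice of differences has dependent projections.

Fix $L$, and apply (11) at the weights $\mu\circ\beta(w_la_l)$ and $\mu\circ\beta(w_la'_l)$. This gives $v_l,v_l'\in\mathcal T_L$ such that $w_la_lv_l$ and $w_la_l'v_l'$ begin programs that are optimal at $\mu$. Consider the polynomial

$$p(\rho)=\det\big[u_i(w_la_lv_l)-u_i(w_la_l'v_l')\big]_{i\in S,\ l\le k}.$$

By (2), the entries of this matrix are bounded by $\bar U$ and are within $2\bar U\bar b^{L^2}$ of those of a singular matrix. Therefore

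$$|p(\rho)|\le C_1\bar b^{L^2},\tag{13}$$

where $C_1$ depends only on $k$ and $\bar U$. Let $N_L$ be the relatively closed set of profiles at which (13) holds for some choice of the $2k$ words from $\mathcal T_L$. We have shown that $\rho\in N=\bigcap_LN_L$. It remains to prove that $N$ is null.

Fix $\rho^0\in(0,1]^m$ with largest coordinate 1 and $\Lambda(\rho^0)\ne0$. Substitute $\rho=z\rho^0$ in the matrix that defines $p$. Entry $(i,l)$ becomes $z^{|w_l|}$ times a polynomial in $z$. The constant term of that polynomial is entry $(i,l)$ of (12) at $\rho^0$, and its coefficient of $z^t$ is at most $\bar U\bar b^t$ in absolute value.

So $f(z)=z^{-\tau}p(z\rho^0)$ is a polynomial with $f(0)=\Lambda(\rho^0)$. It is bounded on $|z|\le\bar b^{-1/2}$ by a constant independent of $L$ and of the chosen words. Lemma 2 gives

$$\operatorname{Leb}\{\lambda\in(0,1):\lambda\rho^0\in N_L\}\le L^{2kCL}\,C'\big(C_1\bar b^{L^2}\big)^\kappa,$$

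which tends to zero as $L\to\infty$. Thus the Borel set $N$ meets every ray on which $\Lambda\neq0$ in a null set. The zero set of $\Lambda$ is null, so $N$ is null by Fubini's theorem in polar coordinates. $\square$

For $\eta\in\mathbb R^m_+\setminus\{0\}$ and $r>0$, define the box

$$B(\eta,r)=\{(\eta_1e^{h_1},\dots,\eta_me^{h_m}):\|h\|_\infty\le r\}.$$

Alternative $a$ is *optimal throughout* the box if $a\in A^*(\eta')$ for every $\eta'\in B(\eta,r)$. Some coordinates of $\eta$ may be zero.

**Lemma 4.** *Suppose that E1–E2 hold and $\rho$ satisfies the conclusion of Lemma 3. Then at most one alternative is optimal throughout any box. In particular, every agent $i$ has a unique favourite $a_i$.*

Proof: Suppose that $a\ne a'$ are both optimal throughout $B(\eta,r)$. If $\eta\cdot u(a)=0$, then E1 and (4) give $0<W(\eta)=W(\eta\circ\beta(a))\le\bar b\,W(\eta)$, which is impossible. So there is $i$ with $\eta_i>0$ and $u_i(a)>0$. By E2, $u_i(a)\ne u_i(a')$.

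The convex function $x\mapsto W(\eta+xe_i)$ is differentiable at some $x$ for which $\eta'=\eta+xe_i$ lies in the box. All programs optimal at $\eta'$ give agent $i$ the same utility, namely this derivative. But the fork $(\emptyset,a,a')$ is active at $\eta'$, and for $S=\{i\}$ we have $\Lambda=u_i(a)-u_i(a')\ne0$. This contradicts Lemma 3.

The last claim follows because $B(e_i,r)$ consists of positive multiples of $e_i$. $\square$

### C Proofs in Section 3

**Proof of Theorem 2:** We first specify the set of profiles. For $\mu\in\mathbb R^m_{++}$ and $r>0$, let $\mathcal R(\mu,r)$ be the set of profiles for which $W$ is linear on $B(\mu,r)$. It is closed in $(0,1)^m$, since $W$ is continuous in $\rho$. Given an agent $j$, let $\rho^\varepsilon$ denote $\rho$ with its $j$-th coordinate multiplied by $e^\varepsilon$. We require three properties of $\rho$:

1. The conclusion of Lemma 3 holds.
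2. $\beta_i(a)\ne\beta_j(a)$ for all $a$ and all $i\ne j$.
3. For every $j$, and all rational $\mu$ and $r$ such that $\rho\in\mathcal R(\mu,r)$, the set $\{\varepsilon:\rho^\varepsilon\in\mathcal R(\mu,r)\}$ has Lebesgue density one at $0$.

The first two hold almost everywhere. So does the third, by the one-dimensional Lebesgue density theorem in the variable $\log\rho_j$ and Fubini's theorem, since there are countably many triples $(j,\mu,r)$. Fix such a $\rho$.

*(a) implies (b).* Let $W$ be differentiable near $\mu^0\in\mathbb R^m_{++}$. By Theorem 1(ii), there are rational $\mu$ and $r$ such that $W$ is linear on $B(\mu,r)$ and $\mu^0$ is interior to this box.

*Step 1: the optimal program is unique.* Take any profile in $\mathcal R(\mu,r)$. If $s$ is optimal at an interior point of $B(\mu,r)$, then $U(s)$ is the gradient of $W$ on the box, so $s$ is optimal at every point of it. Consequently, for that profile,

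$$s_t\text{ is optimal throughout }B(\mu\circ\beta(s^t),r)\quad\text{for every }t.\tag{14}$$

For the profile $\rho$, the optimal programs at $\mu^0$ and at $\mu$ therefore coincide. By (14) and Lemma 4, two of them cannot have a first date of disagreement. Let $s$ be the unique one, and let $\nu_t\in\Delta$ be the normalization of $\mu\circ\beta(s^t)$.

*Step 2: nearby profiles make the same early choices.* Fix $j$, and let $Z=\{\varepsilon:\rho^\varepsilon\in\mathcal R(\mu,r)\}$. We claim that there is $\bar\varepsilon>0$ with the following property. If $\varepsilon,\varepsilon'\in[0,\bar\varepsilon]$, and $a$ and $a'$ are optimal throughout the same box $B(\eta,r/2)$ under $\rho^\varepsilon$ and $\rho^{\varepsilon'}$ respectively, then $a=a'$.

Otherwise there is a sequence of counterexamples with $\varepsilon,\varepsilon'\to0$. Scaling $\eta$ and passing to a subsequence, we may assume that $a\ne a'$ are fixed and that $\eta$ converges to some $\bar\eta\in\Delta$. Since $A^*$ has a closed graph, both $a$ and $a'$ are optimal throughout $B(\bar\eta,r/2)$ under $\rho$. This contradicts Lemma 4.

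Now let $t\ge1$, and let $\varepsilon,\varepsilon'\in Z\cap[0,\bar\varepsilon]$ satisfy $|\varepsilon-\varepsilon'|\le r/(2t)$. Then any programs optimal at $\mu$ under $\rho^\varepsilon$ and $\rho^{\varepsilon'}$ agree at dates $0,\dots,t$. Indeed, suppose that they agree before a date $t'\le t$. Their date-$t'$ weights $\eta$ and $\eta'$ differ only in coordinate $j$, by the factor $e^{t'(\varepsilon'-\varepsilon)}$. Hence $B(\eta,r/2)\subset B(\eta,r)\cap B(\eta',r)$. By (14) and the claim, they agree at $t'$.

*Step 3: if $(\nu,a)$ is a limit point of $(\nu_t,s_t)$ and the $j$-th coordinate of $\nu$ is positive, then $a=a_j$.* Fix $M>0$ and put $H=\lceil4M/r\rceil$. The set $Z$ contains $0$ and has density one there. So, for all large $t$, each of the intervals

$$\Big[\frac{lr}{4t},\frac{(l+1)r}{4t}\Big],\qquad l=1,\dots,H,$$

lies in $[0,\bar\varepsilon]$ and contains a point of $Z$. Starting from $0$, these points form a chain with steps of at most $r/(2t)$. Its last point $\varepsilon(t)$ satisfies $M\le t\varepsilon(t)\le M+r/2$.

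Apply Step 2 along the chain. A program optimal at $\mu$ under $\rho^{\varepsilon(t)}$ agrees with $s$ at dates $0,\dots,t$. Thus, under $\rho^{\varepsilon(t)}$, the alternative $s_t$ is optimal at the vector obtained from $\nu_t$ by multiplying coordinate $j$ by $e^{t\varepsilon(t)}$.

Let $t\to\infty$ along a subsequence on which $s_t=a$, $\nu_t\to\nu$, and $t\varepsilon(t)$ converges to some $M'\ge M$. Since $\varepsilon(t)\to0$, the alternative $a$ is optimal under $\rho$ at the vector obtained from $\nu$ by multiplying coordinate $j$ by $e^{M'}$. As $M\to\infty$, the normalizations of these vectors converge to $e_j$. Hence $a\in A^*(e_j)=\{a_j\}$.

*Step 4: the program ends in dictatorship.* Suppose that $s_t=a$ and $s_{t+1}=a'$ for infinitely many $t$. Along a subsequence of these dates, $\nu_t\to\nu$. Then $\nu_{t+1}$ converges to the normalization of $\nu\circ\beta(a)$, which has the same support as $\nu$. For $j$ in this support, Step 3 gives $a=a_j=a'$. Since $A$ is finite, $s$ is eventually equal to a single alternative $a$.

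By property 2, one agent $i$ has the strictly largest $\beta_i(a)$, so $\nu_t\to e_i$. Step 3 gives $a=a_i$. Thus $i$ is a potential dictator, and (b) holds at $\mu^0$.

*(b) implies (a).* Let $i$ be a potential dictator. Since $A^*$ has a closed graph and $A^*(e_i)=\{a_i\}$, there is $\zeta>0$ such that $A^*(\eta)=\{a_i\}$ on the open cone

$$O_i=\{\eta\in\mathbb R^m_{++}:\eta_j<\zeta\eta_i\text{ for all }j\ne i\}.$$

By (6), the map $\eta\mapsto\eta\circ\beta(a_i)$ sends $O_i$ into itself. So the constant program $a_i$ is the only optimal one on $O_i$, and $W$ is linear there.

Suppose that $s$ is the unique optimal program at $\mu$ and ends in the dictatorship of $i$. Then $\mu\circ\beta(s^T)\in O_i$ for some $T$. The word $s^T$ is the unique maximizer over $w\in A^T$ of

$$\mu\cdot u(w)+W(\mu\circ\beta(w)).\tag{15}$$

Both facts persist on a neighbourhood of $\mu$, by continuity. Hence $s$ is optimal on that neighbourhood, and $W$ is linear there.

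Finally, if there is no potential dictator, then (b) fails everywhere, and so the kinks are dense. If $i$ is a potential dictator, then $O_i$ contains no kink. $\square$

**Proof of Theorem 3:** Fix $\rho$ as in the proof of Theorem 2.

(i) Let $\mu\in\Delta$ and $k=\dim\partial W(\mu)+1$. The set $\partial W(\mu)$ lies in a hyperplane with normal $\mu$, so $k\le m$. Suppose that there are $k$ tie dates $t_1<\dots<t_k$. Choose active forks $(w_l,a_l,a_l')$ with $|w_l|=t_l$, and let $S=\{1,\dots,k\}$.

Because the dates are distinct, the monomial $\prod_l\rho_l^{t_l}$ arises in (12) only from the diagonal term. Its coefficient is a positive multiple of $\prod_l(u_l(a_l)-u_l(a_l'))$, which is nonzero by E3. Lemma 3 then gives $k$ linearly independent differences of points of $\partial W(\mu)$. This contradicts $\dim\partial W(\mu)=k-1$.

Two distinct optimal programs first differ at a tie date. An optimal program is therefore determined by its choices at the tie dates, so there are at most $n^{m-1}$ of them. If $W$ is differentiable at $\mu$, there is no tie date and the optimal program is unique. The converse follows from (3).

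(ii) If $U(s)\in P$, then $s$ is optimal at some $\mu\in\Delta$. By Lemma 1 and (i), the word $s^{L^2}$ belongs to a member of $\mathcal C_L$ with at most $n^{m-1}$ elements. There are at most $n^{m-1}L^{CL}$ such words in all. By (2), the set in question is covered by that many balls of radius $\bar U\bar b^{L^2}$. It has box dimension zero, as in the proof of Theorem 1(i).

(iii) Let $O\subset\mathbb R^m_{++}$ be open and nonempty. Since $W$ is convex, it is differentiable at some $\mu\in O$. By (i) and homogeneity, the optimal program at $\mu$ is unique. Hence (15) has a unique maximizer over $A^T$ at $\mu$, and therefore on a neighbourhood $O'\subset O$ of $\mu$. No weight in $O'$ has a tie date before $T$. By Theorem 2, $O'$ contains a kink. $\square$
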